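# On the Number of Recurring Choices in the Regularized Functional Matching Pursuit (RFMP) Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RFMP approximates the Tikhonov-regularized solution of a linear inverse problem by choosing trial functions from a dictionary. The convergence theorem of Michel and Orzlowski [10] assumes a semi-frame condition and a bound $M$ on the number of times that an element is chosen. Kontak and Michel [7] later obtained convergence without these assumptions. It does not seem to have been asked how often the algorithm actually chooses the same element. We show that, for a basis with finitely many additional functions, generically no bound $M$ exists, unless the dictionary contains a singular function of the operator. On the other hand, the semi-frame condition alone forces every element to occur only $o(n)$ times in $n$ steps, provided that the step sizes decay subexponentially. For an orthonormal basis and polynomially decaying coefficients, the number is $o(\sqrt n)$. Both exponents are sharp, and a single additional function suffices to pass from one regime to the other. Finally, for an orthonormal basis, the recurring choices do no harm: the RFMP attains every polynomial rate of best $n$-term approximation, with asymptotic constant one.

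## 1 Summary of the Setting

**Problem 1.** Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space and let $\mathcal F\colon\mathcal H\to\mathbb R^\ell$ be linear and continuous. For $y\in\mathbb R^\ell$ and $\lambda>0$, approximate
$$F_\infty:=(\mathcal F^*\mathcal F+\lambda\mathcal I)^{-1}\mathcal F^*y .$$

Norms and inner products without an index are those of $\mathcal H$ or $\mathbb R^\ell$. We call a dictionary $\mathcal D\subset\mathcal H$ *admissible* if its span is dense, $\inf_{d\in\mathcal D}\|d\|>0$, and there is $c>0$ such that
$$c\Big\|\sum_k\beta_kd_k\Big\|^2\le\sum_k\beta_k^2 \tag{1}$$
for all finite sums with distinct $d_k\in\mathcal D$. Up to the value of $c$, this is the semi-frame condition of [10].

**Algorithm 2 (RFMP, [3, 10]).** Fix $F_0\in\mathcal H$. In step $k=0,1,\dots$, put $R^k:=y-\mathcal FF_k$, choose any maximizer $d_{k+1}\in\mathcal D$ of
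$$\frac{(\langle R^k,\mathcal Fd\rangle-\lambda\langle F_k,d\rangle)^2}{\|\mathcal Fd\|^2+\lambda\|d\|^2},$$
and set
$$F_{k+1}:=F_k+\frac{\langle R^k,\mathcal Fd_{k+1}\rangle-\lambda\langle F_k,d_{k+1}\rangle}{\|\mathcal Fd_{k+1}\|^2+\lambda\|d_{k+1}\|^2}\,d_{k+1}.$$
If $F_k=F_\infty$, no further element is chosen and the sequence remains constant.

Our subject is the counting function
$$M_d(n):=|\{k<n \mid d_{k+1}=d\}|,\qquad d\in\mathcal D .$$
Let $T:=\lambda^{-1/2}\mathcal F$ and
$$\langle G,G'\rangle_\lambda:=\langle G,G'\rangle+\langle TG,TG'\rangle,\qquad \rho(G):=\sup_{d\in\mathcal D}\frac{|\langle G,d\rangle_\lambda|}{\|d\|_\lambda}\le\|G\|_\lambda .$$
By duality, (1) gives $\sum_d\langle G,d\rangle^2\le\|G\|^2/c$. Applying this to $(\mathcal I+T^*T)G$, we see that
$$\{d\in\mathcal D : |\langle G,d\rangle_\lambda|>\eta\|d\|_\lambda\}\quad\text{is finite for all }G\in\mathcal H,\ \eta>0 . \tag{2}$$
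In particular, an admissible dictionary is countable.

Put $E_k:=F_\infty-F_k$ and $\rho_k:=\rho(E_k)$. Since $\langle R^k,\mathcal Fd\rangle-\lambda\langle F_k,d\rangle=\lambda\langle E_k,d\rangle_\lambda$, the maximizer exists by (2), and
$$E_{k+1}=E_k-\rho_ku_k,\qquad u_k=\pm d_{k+1}/\|d_{k+1}\|_\lambda,\qquad\langle E_k,u_k\rangle_\lambda=\rho_k .$$
Thus, the RFMP is the matching pursuit of [9] in the inner product $\langle\cdot,\cdot\rangle_\lambda$, with step sizes $\rho_k$. We need some of its standard properties.

**Lemma 3.** *We have $\|E_{k+1}\|_\lambda^2=\|E_k\|_\lambda^2-\rho_k^2$, $\langle E_{k+1},u_k\rangle_\lambda=0$, $\rho_{k+1}\le2\rho_k$ and $E_k\to0$. Moreover,*
$$\sum_{k=m}^{m+N-1}\rho_k^2\le4N\rho_m^2\qquad\text{for all }m,N. \tag{3}$$

*Proof.* The first three statements are immediate. The fourth is Jones' theorem that a matching pursuit converges strongly for every dictionary with dense span [5, 9]. With $\Delta:=\sum_{k=m}^{m+N-1}\rho_ku_k$, the sum in (3) equals
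$$2\langle E_m,\Delta\rangle_\lambda-\|\Delta\|_\lambda^2\le2\rho_m\sum_{k=m}^{m+N-1}\rho_k.$$
The Cauchy–Schwarz inequality yields (3). ∎

We also use
$$\mu_n:=\min_{k\le n}\rho_k\le\frac{\|E_0\|_\lambda}{\sqrt{n+1}},\qquad L_n:=1+\log_2\frac{\rho_0}{\mu_n},$$
where statements involving $L_n$ presuppose $\mu_n>0$. If the step sizes are bounded below by a power of $n$, then $L_n=O(\log n)$.

We divide the steps into *phases*. The first phase starts at $0$. A phase which starts at $m$ lasts as long as $\rho_k\ge\rho_m/2$, and then the next one starts. The first $n$ steps meet at most $L_n$ phases. For a set $I$ of steps and $S\subset\mathcal D$, we write $I(S):=\{k\in I\mid d_{k+1}\in S\}$.

## 2 The Recurrence Theorem

Let $\mathcal F$, $\mathcal D$ and $F_0$ be fixed. We say that a statement holds *generically* if, for all $\lambda>0$ outside a countable set, it holds for all $y$ outside a countable union of affine hyperplanes (depending on $\lambda$), however ties are broken.

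**Theorem 4 (Recurrence Theorem).** *Let $\mathcal D$ be admissible. Suppose that $\mathcal F^*\mathcal Fx=\nu x$ with $\nu>0$, and that the following conditions hold:*

1. *Every $d\in\mathcal D$ with $\|\mathcal Fd\|^2=\nu\|d\|^2$ is an eigenvector of $\mathcal F^*\mathcal F$ and is orthogonal to $x$.*
2. *There is a finite set $\mathcal D_0\subset\mathcal D$ with $x\notin\overline{\operatorname{span}}(\mathcal D\setminus\mathcal D_0)$.*

*Then, generically, some element of $\mathcal D_0$ is chosen infinitely often.*

*Proof.* The idea is to continue the iteration to the negative parameter $\lambda=-\nu$. Choose $\psi\perp\mathcal D\setminus\mathcal D_0$ with $\langle x,\psi\rangle=1$. A step with the element $d$ acts on the error by the linear map
$$Q_d(\lambda)G:=G-\frac{\langle(\mathcal F^*\mathcal F+\lambda\mathcal I)G,d\rangle}{\|\mathcal Fd\|^2+\lambda\|d\|^2}\,d ,$$
which is rational in $\lambda$. If $d$ is an eigenvector of $\mathcal F^*\mathcal F$, then $\lambda$ cancels and $Q_d$ is the orthogonal projection onto $d^\perp$. By condition 1, every $Q_d$ is therefore regular at $-\nu$, and $Q_d(-\nu)x=x$.

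For a finite, possibly empty, sequence $\omega=(d_1,\dots,d_n)$ in $\mathcal D$, let $Q_\omega:=Q_{d_n}\cdots Q_{d_1}$. The rational function $p_\omega(\lambda):=\langle Q_\omega(\lambda)x,\psi\rangle$ satisfies $p_\omega(-\nu)=1$, so it has finitely many zeros. There are countably many $\omega$, and we fix a $\lambda>0$ which is not a zero of any $p_\omega$.

Suppose that no element of $\mathcal D_0$ is chosen from step $n$ on. Since $E_k\to0$, we get $E_n\in\overline{\operatorname{span}}(\mathcal D\setminus\mathcal D_0)$. Hence, for some $\omega$,
$$\big\langle Q_\omega(\lambda)\big((\mathcal F^*\mathcal F+\lambda\mathcal I)^{-1}\mathcal F^*y-F_0\big),\psi\big\rangle=0 .$$
The left-hand side is affine in $y$. Its linear part takes the value $\nu p_\omega(\lambda)/(\nu+\lambda)\ne0$ at $y=\mathcal Fx$. Thus, $y$ lies in one of countably many affine hyperplanes. ∎

**Corollary 5.**

*(a) Let $\mathcal F\neq0$ and let the admissible dictionary $\mathcal D$ consist of a Schauder basis and finitely many further functions. If $\mathcal D$ contains no eigenvector of $\mathcal F^*\mathcal F$ for the largest eigenvalue, then, generically, some element is chosen infinitely often.*

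*(b) Let $\mathcal D$ be an orthonormal basis. If it consists of eigenvectors of $\mathcal F^*\mathcal F$, no element is ever chosen twice. Otherwise, generically, some element is chosen infinitely often.*

*Proof.* (a) Let $x$ be an eigenvector for $\nu=\|\mathcal F\|^2$. No $d\in\mathcal D$ satisfies $\|\mathcal Fd\|^2=\nu\|d\|^2$. Let $\mathcal D_0$ consist of the further functions and one basis element which occurs in the expansion of $x$.

(b) In the first case, $\mathcal D$ is orthogonal with respect to $\langle\cdot,\cdot\rangle_\lambda$, which gives the claim. In the second case, let $V$ be the closed span of those $d\in\mathcal D$ which are not eigenvectors. Since $V^\perp$ is invariant under $\mathcal F^*\mathcal F$, so is $V$, and $\mathcal F|_V\ne0$. Let $x\in V$ be an eigenvector for $\nu=\|\mathcal F|_V\|^2$. Every $d\in\mathcal D\cap V$ satisfies $\|\mathcal Fd\|^2<\nu$, and all other $d$ are eigenvectors orthogonal to $x$. This is condition 1, and condition 2 follows as in (a). ∎

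Note that the selection rule entered the proof of Theorem 4 only through $E_k\to0$. Consequently, a bound $M$ cannot be enforced either. Under the conditions of the theorem, an iteration which discards each element after $M$ uses generically fails to converge to $F_\infty$.

## 3 The Frequency Theorem

We now show that the semi-frame condition makes recurring choices rare. No lower frame bound and no linear independence are needed. The essential feature of the next lemma is that the factor $9$ does not depend on the conditioning of $S$.

**Lemma 6.** *Let $\mathcal D$ be admissible and $S\subset\mathcal D$ be finite. There is a constant $C_S$ with the following property. For every $w\in\mathbb N$, there is a finite set $S'$ with $S\subset S'\subset\mathcal D$ such that, for all $y$ and $F_0$ and every interval $I$ of at most $w$ steps starting at $m$,*
$$\sum_{k\in I(S)}\rho_k^2\le\rho_m^2\big(C_S+9\,|I(S'\setminus S)|\big).$$

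*Proof.* By scaling, we may assume $\rho_m=1$. Let $P_S$ be the $\langle\cdot,\cdot\rangle_\lambda$-orthogonal projection onto $\operatorname{span}S$. The set $\{P_SG\mid\rho(G)\le1\}$ is bounded and finite-dimensional. It therefore has a finite $1$-net $\{P_SG_i\}$ in the norm $\|\cdot\|_\lambda$, where $\rho(G_i)\le1$. For a suitable $i$, the vector $V:=G_i+P_S(E_m-G_i)$ satisfies
$$\rho(V)\le2,\qquad\|V\|_\lambda\le c_S:=1+\max_i\|G_i\|_\lambda .$$
The difference $Z:=E_m-V$ satisfies $P_SZ=0$ and $\rho(Z)\le3$.

Let $\eta:=1/(8w^2)$. By (2), there are finite sets $S=S^0\subset\dots\subset S^{w+1}=:S'$ such that
$$|\langle d,d'\rangle_\lambda|\le\eta\|d\|_\lambda\|d'\|_\lambda\qquad\text{for }d\in S^l,\ d'\in\mathcal D\setminus S^{l+1}.$$
For some $l\le w$, no element of $S^{l+1}\setminus S^l$ is chosen during $I$. Call $k\in I$ *near* if $d_{k+1}\in S^l$, and *far* otherwise. Put
$$V_k:=V-\sum_{i<k\text{ near}}\rho_iu_i=E_k-Z+\sum_{i<k\text{ far}}\rho_iu_i .$$
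A far step leaves $V_k$ unchanged. For a near step,
$$\|V_k\|_\lambda^2-\|V_{k+1}\|_\lambda^2=2\rho_k\langle V_k,u_k\rangle_\lambda-\rho_k^2\ge\big(\rho_k^2-2\rho_k\langle Z,u_k\rangle_\lambda\big)-2\eta\rho_k\sum_{i\in I}\rho_i .$$
The bracket equals $\rho_k^2$ if $d_{k+1}\in S$, and it is always at least $-9$. By (3), $\sum_{i\in I}\rho_i\le2w$. Summation over the near steps gives
$$c_S^2\ge\sum_{k\in I(S)}\rho_k^2-9|I(S'\setminus S)|-1 .$$
We take $C_S:=c_S^2+1$. ∎

**Theorem 7 (Frequency Theorem).** *Let $\mathcal D$ be admissible.*

*(a) For every $d\in\mathcal D$ and $\varepsilon>0$, there is a constant $C$, independent of $y$, $F_0$ and $n$, such that*
$$M_d(n)\le\varepsilon n+CL_n .$$
*In particular, $\rho_n^{1/n}\to1$ implies $M_d(n)=o(n)$ for every $d\in\mathcal D$.*

*(b) If $\liminf_n M_d(n)/n>0$ for a single $d\in\mathcal D$, then $\|F_\infty-F_n\|=O(\theta^n)$ for some $\theta<1$.*

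*Proof.* (a) Choose $B>0$ and $r\in\mathbb N$ with $4/B^2\le\varepsilon/3$ and $36B^2/r\le\varepsilon/3$. Let $S_0:=\{d\}$. Given $S_i$, choose $w_i$ with $4B^2C_{S_i}/w_i\le\varepsilon/3$, and let $S_{i+1}$ be the set which Lemma 6 assigns to $S_i$ and $w_i$.

Let $I$ be a phase, or an initial part of one, of length $N$. We scale such that its first step size is $1$. Then $\rho_k^2\ge1/4$ on $I$. There is an $i<r$ with $|I(S_{i+1}\setminus S_i)|\le N/r$.

By (3), at most $4N/B^2$ steps in $I$ have $\rho_k>B$. We cover the other steps by disjoint subintervals of $I$. Each starts at the first uncovered step with $\rho_k\le B$ and has length $w_i$, except that the last one may be shorter. There are at most $N/w_i+1$ of them. Applying Lemma 6 to each, we obtain
$$|I(\{d\})|\le|I(S_i)|\le\frac{4N}{B^2}+4B^2\Big(C_{S_i}\Big(\frac N{w_i}+1\Big)+\frac{9N}r\Big)\le\varepsilon N+C,$$
where $C:=4B^2\max_{i<r}C_{S_i}$. It remains to sum over the phases.

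(b) By (a), $L_n$ grows at least linearly, so $\mu_n$ decays exponentially. Inequality (3) gives $\rho_n^2\le4(n+1)\mu_n^2$, and $\|E_n\|_\lambda^2=\sum_{k\ge n}\rho_k^2$. ∎

The theorem is false without (1). Let $e_0,e_1,\dots$ be an orthonormal basis, $\mathcal F=0$, $E_0=\sum_{j\ge1}e_j/j$ and
$$\mathcal D=\{e_0\}\cup\{(4e_0+3e_j)/5\mid j\ge1\}.$$
Suppose that $E_k\perp e_0$ has non-negative coefficients. Then $\langle E_{k+1},e_0\rangle=-\frac45\rho_k$, while all other inner products $\langle E_{k+1},d\rangle$ lie in $[-\frac{16}{25}\rho_k,\frac9{25}\rho_k]$. Thus, $e_0$ is chosen next, and $E_{k+2}$ is of the same type as $E_k$. Hence, $M_{e_0}(2n)=n$, although $\rho_{2n}\ge3/(5n+5)$ and $\rho_{2n+1}=\frac45\rho_{2n}$.

## 4 The Square Root Theorem

In this section, $\mathcal D=\{e_j\}_{j\in\mathbb N}$ is an arbitrary orthonormal basis of $\mathcal H$. We put
$$a_j:=\|Te_j\|,\qquad\kappa:=1+\sum_ja_j^2=1+\lambda^{-1}\operatorname{tr}(\mathcal F\mathcal F^*)<\infty,$$
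$$h_j(G):=\langle G,e_j\rangle_\lambda=\langle G,e_j\rangle+\langle TG,Te_j\rangle .$$
The $h_j(G)$ are the coefficients of $(\mathcal I+T^*T)G$, and $1+\|T\|^2\le\kappa$. Hence,
$$|h_j(G)|\le\sqrt\kappa\,\rho(G),\qquad\sum_jh_j(G)^2\le\kappa\|G\|_\lambda^2 . \tag{4}$$
Let $a_j^*$ be the $j$-th largest of the numbers $a_i$. Put $A(N):=\sum_{j\le N}a_j^*$ and interpolate linearly between the integers. Then $A$ is concave, $A(N)\le\sqrt{\kappa N}$, and square summability gives
$$\eta_N:=\frac{A(N)}{\sqrt N}+\Big(\sum_{j>N}(a_j^*)^2\Big)^{1/2}\longrightarrow0 .$$

**Lemma 8.** *With $C_1:=\kappa\exp(3\kappa^{3/2})$, every interval $I$ of $N$ steps starting at $m$ satisfies*
$$\sum_{k\in I}\|Td_{k+1}\|\,\rho_k^2\le C_1\rho_m^2A(N).$$

*Proof.* Let $S$ be a finite set of indices and $P_S$ the $\langle\cdot,\cdot\rangle_\lambda$-orthogonal projection onto $\operatorname{span}\{e_j\mid j\in S\}$. From $\|P_SG\|_\lambda^2=\sum_{j\in S}\langle P_SG,e_j\rangle h_j(G)$, the Cauchy–Schwarz inequality and (4), we get
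$$\|P_SE_m\|_\lambda^2\le\kappa|S|\rho_m^2.$$

For $i\notin S$, write $P_Se_i=\sum_{j\in S}v_je_j$. The orthogonality relations say that $v_j=\langle T(e_i-P_Se_i),Te_j\rangle$. Furthermore,
$$1+\|T(e_i-P_Se_i)\|^2\le\|e_i-P_Se_i\|_\lambda^2\le\|e_i\|_\lambda^2=1+a_i^2 .$$
Hence, $|v_j|\le a_ia_j$. If step $k$ chooses $e_i$, it follows from (4) and $\rho_{k+1}\le 2\rho_k$ that
$$\|P_SE_{k+1}\|_\lambda^2-\|P_SE_k\|_\lambda^2=-\rho_k\langle E_k+E_{k+1},P_Su_k\rangle_\lambda\le3\sqrt\kappa\,\rho_k^2\,a_i\sum_{j\in S}a_j .$$
A step which chooses an index in $S$ decreases $\|P_SE_k\|_\lambda^2$ by exactly $\rho_k^2$.

For the rest of this proof, label the elements chosen during $I$ as $e_1,\dots,e_r$ with $a_1\ge\dots\ge a_r$, and set $a_{r+1}:=0$. Let
$$D_j:=\sum_{k\in I(\{e_j\})}\rho_k^2,\qquad A_i:=a_1+\dots+a_i,\qquad \delta_i:=a_i-a_{i+1}.$$
Summing the changes of $\|P_SE_k\|_\lambda^2$ over $I$ for $S=\{1,\dots,i\}$, we obtain
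$$\sum_{j\le i}D_j\le\kappa i\rho_m^2+3\sqrt\kappa\,A_i\sum_{j>i}a_jD_j . \tag{5}$$
For $1\le i\le r+1$, put $W_i:=\sum_{j=1}^r a_{\max(i,j)}D_j$. Then $W_{r+1}=0$, $W_i-W_{i+1}=\delta_i\sum_{j\le i}D_j$ and $\sum_{j>i}a_jD_j\le W_{i+1}$. Thus, (5) yields
$$W_i\le(1+3\sqrt\kappa\,\delta_iA_i)W_{i+1}+\kappa\rho_m^2\,i\delta_i .$$
Summation by parts gives $\sum_i\delta_iA_i=\sum_{j\le r}a_j^2\le\kappa$ and $\sum_ii\delta_i=A_r\le A(N)$. Iterating the recursion and using $1+t\le \exp t$, we get $W_1\le C_1\rho_m^2A(N)$, which is the claim. ∎

Let $c_j$ be the $j$-th largest of the numbers $|\langle E_0,e_i\rangle|$. Then $\sigma_n:=(\sum_{j>n}c_j^2)^{1/2}$ is the error of best $n$-term approximation of $F_\infty-F_0$. In particular, $\sigma_n\le\|E_n\|\le\|E_n\|_\lambda$. The symbol $\asymp$ denotes two-sided bounds with positive constants.

**Theorem 9 (Square Root Theorem).** *Let $\mathcal D$ be an orthonormal basis. For all $\mathcal F$, $\lambda>0$, $y$ and $F_0$, the following holds:*

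*(a) For all $j$ and $n$,*
$$M_{e_j}(n)\le L_n+4C_1a_jL_nA(n/L_n)\le L_n+4C_1a_j\sqrt{\kappa nL_n}.$$

*(b) For all $n\ge0$ and $m\ge1$,*
$$\|E_{n+4m}\|_\lambda^2\le\sigma_n^2+4\kappa^{3/2}\eta_m\|E_m\|_\lambda^2 . \tag{6}$$
*If $\sigma_n=O(n^{-q})$ for some $q>0$, then*
$$\|F_\infty-F_n\|=\sigma_n+o(n^{-q}).$$

*(c) If $\sigma_n\asymp n^{-q}$ for some $q>0$, then $\mu_n\asymp n^{-q-1/2}$ and*
$$\max_jM_{e_j}(n)=O\Big(\sum_{1\le 2^i\le n}\big(1+A(2^i)\big)\Big)=o(\sqrt n).$$
*Moreover, the first $n$ steps choose $n-o(n)$ distinct elements.*

*Proof.* (a) Let $I$ be a phase, or an initial part of one, of length $N$ and starting at $m$. Directly after a choice of $e_j$, the value of $h_j$ is $0$. Directly before the next choice of $e_j$ in $I$, its modulus is at least $\rho_m/2$. A step $k$ in between changes it by at most
$$a_j\|Td_{k+1}\|\rho_k\le2a_j\|Td_{k+1}\|\rho_k^2/\rho_m.$$
Lemma 8 therefore gives
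$$|I(\{e_j\})|\le1+4C_1a_jA(N). \tag{7}$$
We sum over the phases, using that $A$ is concave and that $t\mapsto tA(n/t)$ is non-decreasing.

(b) Let $\tau:=\|E_m\|_\lambda$. There is a $k\in[m,2m)$ with $\rho_k\le\tau/\sqrt m$. Put $x_j:=\langle E_k,e_j\rangle$ and $H:=\sum_ja_j|h_j(E_k)|$. Splitting off the $m$ largest $a_j$ and using (4), we get $H\le\sqrt\kappa\,\eta_m\tau$. Since $(\mathcal I+TT^*)TE_k=\sum_jh_j(E_k)Te_j$, we have $\|TE_k\|\le H$. Consequently,
$$\sum_ja_j|x_j|\le H+(\kappa-1)\|TE_k\|\le\kappa H .$$

If $i\ge k$ and $e_j$ is not chosen in the steps $k,\dots,i-1$, then $\langle E_i,e_j\rangle=x_j$, and so
$$\rho_i\ge\xi_j:=\frac{(|x_j|-a_j\tau)_+}{\sqrt{1+a_j^2}} .$$
Hence, $\rho_{k+i}$ is at least the $(i+1)$-th largest $\xi_j$. In addition, $|x_j|\le\tau$ implies
$$x_j^2-\xi_j^2\le\frac{a_j^2x_j^2+2a_j\tau|x_j|}{1+a_j^2}\le3\tau a_j|x_j| .$$
Let $J$ consist of the indices of the $n$ largest coefficients of $E_0$ and the indices chosen before step $k$. Then $k+|J|\le n+4m$ and $\sum_{j\notin J}x_j^2\le\sigma_n^2$. We conclude that
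$$\|E_{n+4m}\|_\lambda^2\le\|E_k\|_\lambda^2-\sum_{j\in J}\xi_j^2\le\|TE_k\|^2+\sigma_n^2+3\kappa\tau H\le\sigma_n^2+4\kappa\tau H .$$
This proves (6).

Now let $\sigma_n=O(n^{-q})$ and $b_n:=n^{2q}\|E_n\|_\lambda^2$. For $n\ge8$ and $m=\lfloor n/8\rfloor$, (6) gives
$$b_n\le C+4\kappa^{3/2}16^{2q}\eta_mb_m.$$
Since $\eta_m\to0$, the sequence $(b_n)$ is bounded. Next, take $m=\lfloor\delta n\rfloor$ with $0<\delta<1/8$. As $c_j^2\le2\sigma_{\lfloor j/2\rfloor}^2/j=O(j^{-2q-1})$, (6) gives
$$\|E_n\|_\lambda^2\le\sigma_{n-4m}^2+o(n^{-2q})\le\sigma_n^2+(C'\delta+o(1))n^{-2q},$$
where $C'$ is independent of $\delta$. Letting $\delta\to0$ completes (b).

(c) First, $\mu_n^2\le2\|E_{\lfloor n/2\rfloor}\|_\lambda^2/n=O(n^{-2q-1})$. For the lower bound, let $K\in\mathbb N$ and let $J$ consist of the indices of the $Kn$ largest coefficients of $E_0$ and those chosen before step $n$. We split $\|E_n\|_\lambda^2=\sum_j\langle E_n,e_j\rangle h_j(E_n)$ according to $J$ and use (4). This yields
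$$\sigma_n\le\|E_n\|_\lambda\le\sqrt\kappa\,\big(\rho_n\sqrt{(K+1)n}+\sigma_{Kn}\big).$$
Fix $K$ such that $\sqrt\kappa\,\sigma_{Kn}\le\sigma_n/2$ for all $n\ge1$. Then $\rho_n\ge c\,n^{-q-1/2}$, and so $\mu_n\asymp n^{-q-1/2}$.

At the start $k$ of a phase, $\rho_k=\mu_k$, and this value is at least halved from one phase to the next. Therefore, only boundedly many phases start in each interval $[2^i,2^{i+1})$, and their predecessors have length less than $2^{i+1}$. The last phase contributes at most $n$ steps. The bound on $M_{e_j}(n)$ now follows from (7), $a_j\le\sqrt\kappa$, $A(2N)\le2A(N)$ and $A(N)=o(\sqrt N)$.

Finally, $c_n^2\ge(\sigma_n^2-\sigma_{Kn}^2)/(Kn)\ge c\,n^{-2q-1}$. If at most $(1-\delta)n$ distinct elements are chosen in $n$ steps, then $\|E_n\|^2\ge\sigma_n^2+\delta nc_n^2$. For fixed $\delta>0$ and large $n$, this contradicts (b). ∎

## 5 The Sharpness Theorem

One measurement is enough to approach both exponents.

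**Theorem 10 (Sharpness Theorem).** *Let $\{e_j\}_{j\in\mathbb N}$ be an orthonormal basis and $1/2<s<1$. Let $\ell=1$, $\mathcal Fe_j=j^{-s}$, $\lambda=1$, $F_0=0$ and $y\ne0$.*

*(a) If $\mathcal D=\{e_j\}_{j\in\mathbb N}$, then $\sigma_n\asymp n^{1/2-s}$ and, for every fixed $j$,*
$$M_{e_j}(n)\asymp n^{1-s}\qquad(n\to\infty).$$

*(b) Let $s<p<1$ and $\varphi:=\sum_jj^{-p}e_j$. The dictionary $\mathcal D=\{e_j\}_{j\in\mathbb N}\cup\{\varphi\}$ is admissible, $L_n=O(\log n)$, and there is $c>0$ such that*
$$M_\varphi(n)\ge c\,n^{p/s-1}\qquad\text{for all large }n.$$
*Moreover, the accumulated coefficient of $\varphi$ in $F_n$ is unbounded.*

Letting $s\to1/2$ and $p\to1$, we see that the exponent $1/2$ in Theorem 9(c) and the exponent $1$ in Theorem 7(a) cannot be lowered.

*Proof.* By scaling, let $y=\kappa=1+\sum_jj^{-2s}$, so that $F_\infty=\sum_jj^{-s}e_j$. This is not a finite combination of dictionary elements, so all $\rho_k$ are positive. Let $t_k$ and $\beta_{k,j}$ be the accumulated coefficients of $\varphi$ and $e_j$ after $k$ steps. In case (a), we put $t_k:=0$ and $p:=s$. With $z_k:=\mathcal FE_k\to0$, we have
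$$h_j(E_k):=\langle E_k,e_j\rangle_\lambda=(1+z_k)j^{-s}-t_kj^{-p}-\beta_{k,j},\qquad|h_j(E_k)|\le\sqrt2\,\rho_k . \tag{8}$$
Call $n$ a *record* if $\rho_n=\mu_n$, and put $N=N(n):=\mu_n^{-1/s}$. We claim that there is $\delta\in(0,1/4]$ such that, for all sufficiently large records $n$,
$$\max_{k\le n}|t_k|\le\delta N^{p-s}\quad\Longrightarrow\quad\sum_jj^{-p}h_j(E_n)\asymp N^{1-s-p}. \tag{9}$$

The constants $\theta\in(0,1)$ and $\delta$ are fixed below. Choose $k_0$ with $|z_k|\le\delta$ for $k\ge k_0$. Let $n\ge k_0$ be a record which satisfies the premise of (9) and is so large that $N\ge1$ and all indices chosen before step $k_0$ are at most $\theta N$. We distinguish three ranges of $j$.

- Let $j\ge4N$ and $k_0\le k\le n$. As long as $e_j$ has not been chosen, (8) gives
$$\tfrac12j^{-s}\le h_j(E_k)\le\tfrac32j^{-s}<N^{-s}\le\rho_k.$$
Hence, $e_j$ is not chosen before step $n$, and these bounds hold for $k=n$.
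- Let $\theta N<j<4N$. If $e_j$ was last chosen in step $k<n$, then $k\ge k_0$ and $h_j(E_{k+1})=0$. Thus,
$$h_j(E_n)=(z_n-z_{k+1})j^{-s}-(t_n-t_{k+1})j^{-p}\ge-4\delta\theta^{-1}N^{-s}.$$
If $e_j$ has not been chosen, the same lower bound follows directly from (8).
- For $j\le\theta N$, we only use $|h_j(E_n)|\le\sqrt2N^{-s}$.

Altogether,
$$\sum_jj^{-p}h_j(E_n)\ge N^{1-s-p}\left(\frac{5^{1-s-p}}{2(s+p-1)}-\frac{\sqrt2\,\theta^{1-p}}{1-p}-\frac{4^{2-p}\delta}{\theta(1-p)}\right).$$
The bracket is positive if we choose first $\theta$ and then $\delta$ small enough. The upper bound in (9) follows from the first item and from $|h_j(E_n)|\le\sqrt2N^{-s}$ for $j<4N$. This proves the claim.

For an arbitrary $n$, let $n'\le n$ be the first step with $\rho_{n'}=\mu_n$. It is a record, $N(n')=N(n)$, and $n'\to\infty$ as $n\to\infty$.

(a) We have $\sigma_n\asymp n^{1/2-s}$ and $A(n)\asymp n^{1-s}$. Theorem 9(c) gives the upper bound and $N(n)\asymp n$. The sum in (9) equals $\kappa z_n$. Since $N^{-s}=o(N^{1-2s})$, we obtain, for fixed $j$ and large $n$,
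$$-\langle E_{n'},e_j\rangle=j^{-s}z_{n'}-h_j(E_{n'})\asymp n^{1-2s}.$$
Let $m=\lfloor n/K\rfloor$, where $K$ is a sufficiently large constant, and let $I=\{m',\dots,n'-1\}$. For large $n$, the Cauchy–Schwarz inequality and Lemma 8 yield
$$n^{2-4s}\le\langle E_{m'}-E_{n'},e_j\rangle^2\le M_{e_j}(n)\sum_{k\in I(\{e_j\})}\rho_k^2\le M_{e_j}(n)\,j^sC_1\mu_m^2A(n).$$
As $\mu_m^2A(n)=O(n^{1-3s})$, the lower bound follows.

(b) Adding one non-zero function preserves admissibility. At a record $n$, the sum in (9) equals
$$\langle E_n,\varphi\rangle_\lambda\le\|\varphi\|_\lambda N^{-s}=o(N^{1-s-p}).$$
Hence, the premise of (9) fails at every large record. Applying this at $n'$ and using $\mu_n=O(n^{-1/2})$, we get
$$\max_{k\le n}|t_k|\ge c\,n^{(p-s)/(2s)}$$
for large $n$. On the other hand, $\|\varphi\|_\lambda\ge1$ and $\sum_k\rho_k^2=\|E_0\|_\lambda^2$ imply $t_k^2\le M_\varphi(n)\|E_0\|_\lambda^2$ for $k\le n$. This proves the bound on $M_\varphi(n)$.

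The last estimate also gives $|t_n|\le\sqrt n\,\|E_0\|_\lambda$. Put $j_n:=\lceil(4\sqrt n\,\|E_0\|_\lambda)^{1/(p-s)}\rceil$. Some index $j\in[j_n,j_n+n]$ has not been chosen before step $n$. For large $n$, (8) yields $\sqrt2\rho_n\ge h_j(E_n)\ge\frac12(j_n+n)^{-s}$. Thus, $L_n=O(\log n)$. ∎

**Remark 11.** The results relate to earlier work as follows.

- The bound $M$ was introduced in [11, 10] to make the semi-frame condition satisfiable. Corollary 5 shows that, for the dictionaries covered there, the iteration generically violates it. The removal of this hypothesis in [7] was therefore necessary. We know of no earlier results on the growth of $M_d(n)$. Theorem 7 also applies to the ordinary matching pursuit, which is the case $\mathcal F=0$.
- A convergence rate for the RFMP with general dictionaries was given in [7]. In that generality, the worst-case exponent of matching pursuit for absolutely summable expansions is $0.182\ldots$ [6]. The closest predecessor of Theorem 9(b) is due to Livshitz [8]. He obtained the optimal order $n^{-q}$, $q\le1/2$, on the corresponding coefficient classes, if the cumulative coherence is below $1/3$ (see also [4]). Theorem 9(b) covers all $q>0$, has the constant one, and needs no smallness assumption. In Theorem 10(a), the cumulative coherence with respect to $\langle\cdot,\cdot\rangle_\lambda$ is infinite. Best $n$-term rates up to a constant factor are also known for algorithms with additional projection or coarsening steps [1, 2].
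- The estimate behind (3) is the one used in Jones' proof [5]. The quantity $\sum_j|v_j|$ in Lemma 8 is, up to normalization, the one in Tropp's exact recovery condition [12]. Here it need not be smaller than one, because (5) is used for all sets of a chain simultaneously.
- We have not treated $\lambda=0$. Theorem 4 makes no statement about dictionaries which remain complete after the removal of any finite subset, and the constant in Theorem 7 depends on the element $d$.
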